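\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\theoremstyle{definition}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{rem}[teo]{Remark}
\newtheorem{ejem}[teo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\Lag}{\mathcal L}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\U}{\varUpsilon}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\est}{est}
\DeclareMathOperator{\cond}{cond}

\title[Split-Douglas-Rachford with learned metrics]{Split-Douglas-Rachford with learned metrics: the best diagonal error bound, up to logarithms, on bounded domains}
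\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The standard error bound of the Split-Douglas-Rachford and Chambolle--Pock algorithms depends on a primal and a dual metric, and the diagonal metrics that minimize it depend on the unknown solution. We show that this optimal bound can nearly be reached without knowing them. We consider finite-dimensional block-separable convex problems $\min(f+g\circ L)$ in which $f$ has bounded domain and the blocks of $g$ have known Lipschitz constants. We construct a randomized variable-metric method whose averaged iterates satisfy, with high probability, the objective bound of every admissible pair of diagonal metrics at once, up to a factor $O(\log^2M)$ and a small additive term. Here $M$ is any known upper bound for the dimensions, the norm of $L$, the radius of the domain, and the number of iterations. An iteration uses each resolvent once and $O(\log^3M)$ products with $L$ and $L^*$. A similar gap estimate holds for monotone inclusions with bounded domains. For scalar blocks, Grothendieck's inequality identifies the optimal bound up to a universal factor. Finally, we prove that no deterministic method that accesses $L$ only through products has such a guarantee.
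\end{abstract}

\maketitle

\section{Introduction}

This paper is concerned with the choice of metrics in splitting methods for the following problem.

\begin{pro}\label{prob}
Let $\H=\bigoplus_{j=1}^d\H_j$ and $\G=\bigoplus_{i=1}^m\G_i$ be sums of non-zero Euclidean spaces, and let $L\colon\H\to\G$ be linear. Let $A=A_1\times\cdots\times A_d$ and $B=B_1\times\cdots\times B_m$, where $A_j$ and $B_i$ are maximally monotone on $\H_j$ and $\G_i$. Suppose that $\dom A$ is bounded and that
\[
\ran B\subset\B:=\{u\in\G \mid \|u_i\|\le1\text{ for every } i\}.
\]
The problem is to approximate a point of
$\bm Z=\{(\hat x,\hat u)\mid -L^*\hat u\in A\hat x,\ \hat u\in BL\hat x\}$.
\end{pro}

The set $\bm Z$ is non-empty, since it is the zero set of a maximally monotone operator with bounded domain. If $\ran B_i$ lies in a ball of known radius $s_i$, the normalization above is obtained by multiplying the $i$th block row of $L$ by $s_i$. When $A_j=\partial f_j$ and $B_i=\partial g_i$, Problem~\ref{prob} becomes
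\begin{equation}\label{e:opt}
\min_{x\in\H}\ F(x):=f(x)+g(Lx)=\sum_{j=1}^df_j(x_j)+\sum_{i=1}^mg_i\big((Lx)_i\big),
\end{equation}
where the $f_j$ are proper, lower semicontinuous, and convex with bounded domains, and the $g_i$ are convex and $1$-Lipschitz. Examples are box-constrained total variation restoration, robust regression, and exactly penalized linear programs with bounded variables.

Brice\~no-Arias and Rold\'an \cite{BAR} solve such inclusions by the Split-Douglas-Rachford algorithm (SDR), which extends the primal-dual methods of \cite{cp,condat,pockcham,vu}. Its parameters are two self-adjoint positive definite operators $\U$ and $\Sigma$. With the roles of the primal and dual variables exchanged, and starting from $x_0=0$ and $v_0=v_{-1}=0$, its primal-dual form is
\begin{equation}\label{e:sdr}
(\forall n\ge1)\quad
\left\lfloor
\begin{array}{l}
x_n=J_{\U A}\big(x_{n-1}-\U L^*(2v_{n-1}-v_{n-2})\big)\\[1mm]
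v_n=J_{\Sigma B^{-1}}(v_{n-1}+\Sigma Lx_n).
\end{array}\right.
\end{equation}
It is proved in \cite{BAR} that the iterates converge whenever $(\U,\Sigma)$ is \emph{admissible}, that is, $L\U L^*\preceq\Sigma^{-1}$. The resolvents in \eqref{e:sdr} decouple when the metrics are \emph{diagonal}, by which we mean that they consist of one step-size $\tau_j$ or $\sigma_i$ for each block. In that case the average $\bar x_N$ of $x_1,\dots,x_N$ satisfies, for every solution $\hat x$ to \eqref{e:opt},
\begin{equation}\label{e:classical}
F(\bar x_N)-\min F\le\frac1{2N}\Big(\sum_{j}\frac{\|\hat x_j\|^2}{\tau_j}+\sum_{i}\frac1{\sigma_i}\Big)
\end{equation}
(see \cite{cp16} and Proposition~\ref{p:constant}). The best bound of this kind is $\Gamma(\hat x)/N$, where
\begin{equation}\label{e:Gamma}
\Gamma(x)=\inf\Big\{\frac12\sum_{j}\frac{\|x_j\|^2}{\tau_j}+\frac12\sum_{i}\frac1{\sigma_i}\ \Big|\ (\U,\Sigma)\text{ is diagonal and admissible}\Big\}.
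\end{equation}
To obtain it one must tune $d+m$ parameters, which depend on the spectral structure of $L$ and on the size of every block of the solution. The loss from not doing so can be polynomial in the dimension, even if the global ratio of primal to dual step-sizes is chosen in hindsight (Remark~\ref{r:examples}).

In \cite{BAR} the step-sizes are selected by a grid search. The rules of \cite{diamond,pockcham} depend on $L$ only, and the adaptive rules of \cite{pdlp,goldstein,malitsky} adjust one or two global scalars. The selection of whole metrics is studied under smoothness or strong convexity assumptions in \cite{gisboyd,kunstner,zhang}. Methods of AdaGrad type \cite{adagrad,ene} learn one step-size per coordinate, but their estimates involve the radius of a given box and not the coordinates of the solution. Parameter-free online methods \cite{orabona} do adapt to these coordinates, with rates of order $N^{-1/2}$ and given bounds on the gradients. Area convexity \cite{JT,sherman} gives the rate $1/N$ for one prescribed geometry, that of a simplex against a box. To our knowledge, no known method attains $\Gamma(\hat x)/N$ up to logarithmic factors.

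We prove that the following method does. It calls a randomized routine $\mathsf P$, defined in Section~\ref{sec:probe}, which uses only products with $L$ and $L^*$.

\begin{algo}[SDR with learned metrics]\label{alg}
In the context of Problem~\ref{prob}, let $N\ge1$ and $\Lambda\ge2$ be integers such that $M=2^\Lambda$ satisfies
\begin{equation}\label{e:M}
\max\Big\{\dim\H,\ \dim\G,\ N,\ \|L\|,\ \sup_{x\in\dom A}\|x\|\Big\}\le M.
\end{equation}
Set $S=10\Lambda$ and $\kappa=2^{18}\Lambda$. Set $v_n=0$ for $n\le0$, $z_n=0$ for $n\le1$, and
\[
\tau_{j,-S}=q_{j,-S}=h_{j,-S}=M^{-6},\qquad w_{i,-S}=M^{-2}.
\]
Write $\U_n=\diag(\tau_n)$, $W_n=\Sigma_n^{-1}=\diag(w_n)$, and $\delta_n=v_n-v_{n-1}$. For $n=-S,\dots,N$, compute
\begin{equation}\label{e:alg}
\left\lfloor
\begin{array}{l}
x_n=J_{\U_nA}\big(z_n-\U_nL^*(2v_{n-1}-v_{n-2})\big)\\[1mm]
v_n=J_{\Sigma_nB^{-1}}(v_{n-1}+\Sigma_nLx_n)\quad\text{if }n\ge1,
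\end{array}\right.
\end{equation}
and, if $n<N$, update the metrics as follows.
\begin{enumerate}
\item\label{s:1} For every $j$ and $i$, set
\begin{gather*}
r_{j,n}=\frac{\|x_{j,n}\|^2+\|x_{j,n}-z_{j,n}\|^2}{\kappa\,\tau_{j,n}^2},\qquad
\beta_{j,n}=\max\{r_{j,n},h_{j,n}\},\\
q'_{j,n}=q_{j,n}+\|(L^*\delta_n)_j\|^2,\qquad
w'_{i,n}=w_{i,n}\big(1+\|\delta_{i,n}\|^2/16\big).
\end{gather*}
\item Set $(q_{n+1},w_{n+1})=\mathsf P(\tau_n,\beta_n,q'_n,w'_n)$.
\item For every $j$, set
\[
(\tau_{j,n+1},h_{j,n+1})=
\begin{cases}
(2\tau_{j,n},\,h_{j,n}),&\text{if } q_{j,n+1}\le r_{j,n}\quad(j\text{ is \emph{doubled}});\\
(\tau_{j,n},\,h_{j,n}),&\text{if } r_{j,n}<q_{j,n+1}\le h_{j,n}\quad(j\text{ is \emph{kept}});\\
(\tau_{j,n}/2,\,3h_{j,n}/2),&\text{if } q_{j,n+1}>\beta_{j,n}\quad(j\text{ is \emph{halved}}).
\end{cases}
\]
\item If $n\ge1$, set $z_{j,n+1}=x_{j,n}/2$ if $j$ is halved, and $z_{j,n+1}=x_{j,n}$ otherwise.
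\end{enumerate}
Return $(\bar x_N,\bar v_N)=N^{-1}\sum_{n=1}^N(x_n,v_n)$.
\end{algo}

The number $q_{j,n}$ measures how strongly the $j$th block has been seen to interact with the dual variable, while $r_{j,n}$ measures how much it is held back by its step-size. The step-size grows when the second number is at least the first. The iterations $n\le0$ serve only to initialize the metrics.

Our main result, Theorem~\ref{t:main}, is a gap estimate for Problem~\ref{prob}. For \eqref{e:opt} it states that, under \eqref{e:M} and with probability at least $1-1/M$,
\begin{equation}\label{e:intro}
F(\bar x_N)-\min F\le C\,(\log M)^2\ \frac{\Gamma(\hat x)+1/M}{N}
\end{equation}
for every solution $\hat x$, where $C$ is a universal constant. Each iteration activates every resolvent at most once and $L$ and $L^*$ a total of $O(\log^3M)$ times. The constants are large, and we present \eqref{e:intro} as a complexity result, without numerical claims.

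When all blocks are scalar, Grothendieck's inequality shows that $\Gamma(x)$ equals $\|L\diag(x)\|_{\infty\to1}$ up to a factor smaller than $1.79$. This has two consequences. First, \eqref{e:intro} holds with $\|L\|_{X\to1}\|\hat x\|_X$ in place of $\Gamma(\hat x)$, simultaneously for all absolute norms $\|\cdot\|_X$. Second, the benchmark cannot be improved by constant non-diagonal metrics, such as those of the Split-ADMM of \cite{BAR}: for the worst-case duality gap over a box, they gain at most a universal factor.

Finally, we show that randomization is necessary. Every deterministic method that uses $N$ products with $L$ and $L^*$ makes an error of at least $1/2$ on some instance with $M\le2(N+2)^4$ and $\Gamma(\hat x)=0$ (Theorem~\ref{t:lower}).

Section~\ref{sec:not} fixes the notation and studies $\Gamma$. Section~\ref{sec:probe} analyzes the routine $\mathsf P$, and Section~\ref{sec:conv} proves the main theorem. Section~\ref{sec:opt} contains the consequences for convex optimization and the comparison with constant metrics. The lower bound is proved in Section~\ref{sec:lower}.

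\section{Notations and Preliminaries}\label{sec:not}

The letter $C$ denotes a universal constant whose value may change from line to line, and $t_+=\max\{t,0\}$. For $\tau\in\R^d$, the operator $\diag(\tau)$ multiplies the $j$th block of $\H$ by $\tau_j$, and similarly on $\G$. We write $|w|=\sum_iw_i$. For a positive semidefinite $D$, we set $\scal xy_D=\scal x{Dy}$ and $\|x\|_D^2=\scal xx_D$. If $R$ is a linear operator into $\H$ or $\G$, then $R_j$ or $R_i$ denotes one of its block rows and $\|R\|_F$ its Frobenius norm. For a matrix $R$, $\|R\|_{X\to1}$ is the operator norm from $\|\cdot\|_X$ to $\|\cdot\|_1$.

Let $A$ be maximally monotone and $J_A=(\id+A)^{-1}$. The Yosida approximation ${}^\tau\!A=(\id-J_{\tau A})/\tau$ is $\tau^{-1}$-Lipschitz. Moreover, $\|{}^\tau\!Ax\|$ is nonincreasing in $\tau$ and is at most $\|a\|$ for every $a\in Ax$ \cite[Chapter~23]{BC}. Applying this to $A-y$ gives
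\begin{equation}\label{e:yosida}
(\forall (x,a)\in\gra A)(\forall y,z)\quad\|J_{\tau A}(z+\tau y)-z\|\le\tau\|y-a\|+\|z-x\|.
\end{equation}

We estimate Frobenius norms by sampling. Set $\nu=128\Lambda$ and, for a linear operator $R$ defined on $\H$, let
\[
\est(R)=\frac2\nu\sum_{l=1}^\nu\|R\xi_l\|^2,
\]
where $\xi_1,\dots,\xi_\nu$ are independent standard Gaussian vectors in $\H$. We call the estimate \emph{accurate} if $\|R\|_F^2\le\est(R)\le3\|R\|_F^2$. If $R\neq0$, then $\est(R)/(2\|R\|_F^2)$ is a convex combination of variables with law $\chi^2_\nu/\nu$. By Jensen's inequality, its moment generating function is at most that of $\chi^2_\nu/\nu$. The Chernoff bound $(te^{1-t})^{\nu/2}$ at $t=1/2$ and $t=3/2$ thus yields
\begin{equation}\label{e:chernoff}
\mathbb P\big(\est(R)\text{ is not accurate}\big)\le2e^{-\nu/22}.
\end{equation}

We use Grothendieck's theorem in its factorization form \cite{pisier,tropp}. There is a constant $K_G<1.79$ such that, for every real matrix $R$, there are probability vectors $\alpha$ and $\gamma$ with
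\begin{equation}\label{e:GT}
(\forall y,u)\quad|\scal{Ry}u|\le K_G\|R\|_{\infty\to1}\Big(\sum_j\alpha_jy_j^2\Big)^{1/2}\Big(\sum_i\gamma_iu_i^2\Big)^{1/2}.
\end{equation}

The first assertion below is the only point at which the unknown optimal metrics enter the analysis of Algorithm~\ref{alg}.

\begin{prop}\label{p:Gamma}
Let $x\in\H$. Then the following hold.
\begin{enumerate}
\item\label{p:Gamma1} Let $\mathcal F$ be a finite family in $\G$ such that $\sum_{\zeta\in\mathcal F}\|\zeta_i\|^2\le\rho$ for every $i$. Then
\[
\sum_j\|x_j\|\Big(\sum_{\zeta\in\mathcal F}\|(L^*\zeta)_j\|^2\Big)^{1/2}\le\sqrt\rho\,\Gamma(x).
\]
\item\label{p:Gamma2} If $\H_j=\G_i=\R$ for all $j$ and $i$, then
$\|L\diag(x)\|_{\infty\to1}\le\Gamma(x)\le K_G\|L\diag(x)\|_{\infty\to1}$.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{p:Gamma1}: Let $(\U,\Sigma)$ be diagonal and admissible. By the Cauchy--Schwarz inequality, the left-hand side is at most
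\[
\|x\|_{\U^{-1}}\Big(\sum_\zeta\|L^*\zeta\|_\U^2\Big)^{1/2}
\le\|x\|_{\U^{-1}}\Big(\sum_\zeta\|\zeta\|_{\Sigma^{-1}}^2\Big)^{1/2}
\le\frac{\sqrt\rho}2\Big(\|x\|_{\U^{-1}}^2+\sum_i\frac1{\sigma_i}\Big).
\]
It remains to take the infimum.

\ref{p:Gamma2}: The first inequality follows from \ref{p:Gamma1} with $\mathcal F=\{u\}$ and $u\in\B$. For the second, let $\varepsilon>0$ and $\varrho_j=|x_j|+\varepsilon$, apply \eqref{e:GT} to $R=L\diag(\varrho)$, and set $k=K_G\|R\|_{\infty\to1}+\varepsilon$. The step-sizes given by $\tau_j^{-1}=k(\alpha_j+\varepsilon)/\varrho_j^2$ and $\sigma_i^{-1}=k(\gamma_i+\varepsilon)$ satisfy $|\scal{Ly}u|\le\|y\|_{\U^{-1}}\|u\|_{\Sigma^{-1}}$ for all $y$ and $u$, so they are admissible. Hence $\Gamma(x)\le k(1+(d+m)\varepsilon/2)$, and we let $\varepsilon\to0$.
\end{proof}

\section{The probing routine}\label{sec:probe}

The routine $\mathsf P$ finds a set of blocks whose step-sizes can all be doubled without losing admissibility. It is a power iteration in which the metrics change: dual weights grow, and a primal block is switched off as soon as $q_j$ exceeds $\beta_j$.

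\begin{algo}[The routine $\mathsf P$]\label{alg:P}
Given $\tau,\beta,q^0\in\left]0,+\infty\right[^d$ and $w^0\in\left]0,+\infty\right[^m$, set $D^0=128\diag(\tau)$ and $X^0=M^{-2}(D^0)^{1/2}$. For $k=1,\dots,S$, set
\begin{equation}\label{e:probe}
\left\lfloor
\begin{array}{l}
w_i^k=\big((w_i^{k-1})^2+\est((LX^{k-1})_i)\big)^{1/2},\qquad W^k=\diag(w^k)\\[1mm]
Y^k=(W^k)^{-1}LX^{k-1}\\[1mm]
q_j^k=q_j^{k-1}+\est((L^*Y^k)_j),\qquad D^k=128\diag\big((\tau_j\mathbf 1_{q_j^k\le\beta_j})_j\big)\\[1mm]
X^k=D^kL^*Y^k.
\end{array}\right.
\end{equation}
Each execution of the first or third line draws $\nu$ new Gaussian vectors, which are shared by all blocks. Return $\mathsf P(\tau,\beta,q^0,w^0)=(q^S,w^S)$.
\end{algo}

The operators $X^k$ and $Y^k$ are never formed. They are products of $L$, $L^*$, and stored diagonal operators, and applying one of them to a vector takes at most $2k$ products with $L$ or $L^*$. A call to $\mathsf P$ therefore uses at most $3\nu S^2=O(\Lambda^3)$ products.

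\begin{prop}\label{p:probe}
Assume \eqref{e:M}. Suppose that $L\diag(\tau)L^*\preceq\diag(w^0)/16$, that $\max_j\tau_j\le M^4$, and that all estimates in Algorithm~\ref{alg:P} are accurate. Then the following hold.
\begin{enumerate}
\item\label{p:probe1} For every $k$ and $i$, $\|Y^k_i\|_F^2\le\min\{1,\,2\ln(w_i^k/w_i^{k-1})\}$.
\item\label{p:probe2} $|w^S|-|w^0|\le24M^{-3}+3072\sum_j\tau_j\big(\min\{q_j^S,\beta_j\}-q_j^0\big)_+$.
\item\label{p:probe3} $L\diag\big((\tau_j\mathbf 1_{q_j^S\le\beta_j})_j\big)L^*\preceq W^S/64$.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{p:probe1}: Accuracy gives $\|Y_i^k\|_F^2\le1-(w_i^{k-1}/w_i^k)^2$, and $1-t\le-\ln t$ for $t>0$.

\ref{p:probe2}: The sequence $(W^k)$ is nondecreasing and $(D^k)$ is nonincreasing. Hence $LD^{k-1}L^*\preceq8W^k$, that is, $\|(W^k)^{-1/2}L(D^{k-1})^{1/2}\|^2\le8$. Setting $\eta_k=\|(W^k)^{1/2}Y^k\|_F^2$, we obtain
\begin{equation}\label{e:eta}
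\eta_1\le8M^{-3}\quad\text{and}\quad\eta_{k+1}\le8\|(D^k)^{1/2}L^*Y^k\|_F^2\quad(1\le k<S).
\end{equation}
By accuracy,
\[
|w^k|-|w^{k-1}|\le\sum_i\frac{(w_i^k)^2-(w_i^{k-1})^2}{w_i^k}\le3\eta_k
\]
and
\[
\|(D^k)^{1/2}L^*Y^k\|_F^2\le128\sum_j\tau_j(q_j^k-q_j^{k-1})\mathbf 1_{q_j^k\le\beta_j}.
\]
Since $(q_j^k)_k$ is nondecreasing, summation over $k$ gives the result.

\ref{p:probe3}: We must show that $LD^SL^*\preceq2W^S$. If this fails, there is $y_S\in\G$ with $\|y_S\|_{W^S}=1$ and $\|L^*y_S\|_{D^S}^2>2$. We run the iteration backwards by setting $y_k=(W^k)^{-1}LD^kL^*y_{k+1}$ for $k=S-1,\dots,1$. Define
\[
\alpha_k=\|y_k\|_{W^k}\quad(1\le k\le S),\qquad\gamma_k=\|L^*y_{k+1}\|_{D^k}\quad(0\le k<S).
\]
For $1\le k<S$, the Cauchy--Schwarz inequality and the relations $W^k\preceq W^{k+1}$ and $D^k\preceq D^{k-1}$ give
\[
\gamma_k^2=\scal{y_{k+1}}{y_k}_{W^k}\le\alpha_{k+1}\alpha_k,\qquad
\alpha_k^2=\scal{L^*y_k}{L^*y_{k+1}}_{D^k}\le\gamma_{k-1}\gamma_k.
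\]
Thus the sequence $\alpha_S,\gamma_{S-1},\alpha_{S-1},\dots,\alpha_1,\gamma_0$ is log-convex. Since $\alpha_S=1$ and $\gamma_{S-1}^2>2$, it follows that $\gamma_0^2>2^{2S-1}$.

On the other hand, for $k\ge2$, \eqref{e:probe} yields
\[
(Y^k)^*W^ky_k=(X^{k-1})^*L^*y_k=(Y^{k-1})^*W^{k-1}y_{k-1}.
\]
Therefore $(Y^S)^*W^Sy_S=(X^0)^*L^*y_1$, and this vector has norm $M^{-2}\gamma_0$. From \eqref{e:eta} and \ref{p:probe1} we deduce
\[
M^{-4}\gamma_0^2\le\eta_S\le8\cdot128M^4\,\|L\|^2\,m\le2^{10}M^7.
\]
Hence $20\Lambda-1<10+11\Lambda$, which contradicts $\Lambda\ge2$.
\end{proof}

\section{Convergence of Algorithm~\ref{alg}}\label{sec:conv}

Algorithm~\ref{alg} calls $\mathsf P$ exactly $N+S\le6M$ times, and each call makes $S(d+m)\le10M^2$ estimates. The Gaussian vectors used in an estimate are independent of the operator being estimated. By \eqref{e:chernoff}, the event $\mathcal A$ that all estimates are accurate satisfies
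\begin{equation}\label{e:event}
\mathbb P(\mathcal A)\ge1-120M^3e^{-128\Lambda/22}\ge1-1/M.
\end{equation}
The rest of the analysis is deterministic. We set
\begin{equation}\label{e:defs}
\theta_n=\U_n^{-1}x_n,\qquad p_n=\U_n^{-1}(x_n-z_n),\qquad y_n=-L^*(2v_{n-1}-v_{n-2}),
\end{equation}
so that $\kappa\,r_{j,n}=\|\theta_{j,n}\|^2+\|p_{j,n}\|^2$. From \eqref{e:alg},
\begin{equation}\label{e:graph}
a_n:=y_n-p_n\in Ax_n\quad(n\ge-S),\qquad b_n:=Lx_n-W_n\delta_n\in B^{-1}v_n\quad(n\ge1).
\end{equation}
In particular, $\|x_n\|\le M$, $\|z_n\|\le M$, $v_n\in\B$, and $\|\delta_{i,n}\|\le2$. The sequences $(q_{j,n})_n$ and $(w_{i,n})_n$ are nondecreasing. Finally, we define
\[
Q(x)=\sum_j\sqrt{q_{j,N}}\,\|x_j\|.
\]

\begin{prop}\label{p:basic}
On $\mathcal A$, the following hold for all $n$, $j$, and $i$.
\begin{enumerate}
\item\label{p:basic1} $\tau_{j,n}\le M^4$ and $L\U_nL^*\preceq W_n/16$.
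\item\label{p:basic2} $q_{j,N}\le M^C$ and $w_{i,N}\le M^C$.
\item\label{p:basic3} $h_{j,n}\le3q_{j,n}/2$, and $j$ is doubled or halved at most $C\Lambda$ times in total. Moreover, there is $k\in\{-S,\dots,0\}$ at which $j$ is not doubled.
\item\label{p:basic4} If $\|x\|\le M$, then $Q(x)\le C\sqrt\Lambda\,\Gamma(x)+1/M$.
\end{enumerate}
\end{prop}

\begin{proof}
\ref{p:basic1}: If $j$ is doubled at $n$, then $M^{-6}\le r_{j,n}\le5M^2/(\kappa\tau_{j,n}^2)$, and so $2\tau_{j,n}\le M^4$. This proves the first bound. The second holds for $n=-S$ because $M\ge4$. If it holds for $n$, then Proposition~\ref{p:probe} applies to the call made at iteration $n$. Since
\[
\tau_{j,n+1}\le2\tau_{j,n}\mathbf 1_{q_{j,n+1}\le\beta_{j,n}}+\tau_{j,n}/2,
\]
Proposition~\ref{p:probe}\eqref{p:probe3} gives $L\U_{n+1}L^*\preceq W_{n+1}/32+W_n/32\preceq W_{n+1}/16$.

\ref{p:basic2}: By Proposition~\ref{p:probe}\eqref{p:probe1}, an iteration increases $q_j$ by at most $(4+3S)M^3$. Hence $q_{j,N}\le M^C$. Proposition~\ref{p:probe}\eqref{p:probe2} then shows that the total increase of $w_i$ inside the calls to $\mathsf P$ is at most $M^C$, and in particular $w_{i,1}\le M^C$. For $n\ge1$, \eqref{e:yosida} and \eqref{e:graph} give
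\[
w_{i,n+1}\|\delta_{i,n+1}\|\le\|(Lx_{n+1})_i-b_{i,n}\|\le w_{i,n}\|\delta_{i,n}\|+2M^2.
\]
Thus $w'_{i,n}-w_{i,n}\le w_{i,n}\|\delta_{i,n}\|\le w_{i,1}+2M^3$, and the bound on $w_{i,N}$ follows.

\ref{p:basic3}: The value $h_{j,n}$ changes only when $j$ is halved. It is then smaller than $q_{j,n+1}$ and is multiplied by $3/2$. This gives the inequality and, by \ref{p:basic2}, at most $C\Lambda$ halvings. By \ref{p:basic1}, at any time the number of doublings exceeds the number of halvings by at most $10\Lambda=S$. The remaining claims follow.

\ref{p:basic4}: Let $\mathcal F$ consist of the vectors $\delta_n$ for $n<N$, and of the images of an orthonormal basis of $\H$ under all the operators $\sqrt3\,Y^k$ of all the calls to $\mathsf P$. Then
\[
q_{j,N}\le M^{-6}+\sum_{\zeta\in\mathcal F}\|(L^*\zeta)_j\|^2.
\]
Since $\|\delta_{i,n}\|\le2$, we have $\|\delta_{i,n}\|^2\le20\ln(w'_{i,n}/w_{i,n})$. Together with Proposition~\ref{p:probe}\eqref{p:probe1} and \ref{p:basic2}, this yields
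\[
\sum_{\zeta\in\mathcal F}\|\zeta_i\|^2\le20\ln(w_{i,N}/w_{i,-S})\le C\Lambda.
\]
We conclude from Proposition~\ref{p:Gamma}\eqref{p:Gamma1} and $M^{-3}\sum_j\|x_j\|\le1/M$.
\end{proof}

A step-size can at most double in one iteration. The next result shows that, after the initialization, this is always fast enough.

\begin{prop}\label{p:theta}
On $\mathcal A$, we have $\|\theta_{j,n}\|\le C\sqrt{\Lambda\,q_{j,N}}$ for every $j$ and $1\le n\le N$. Consequently,
\begin{equation}\label{e:debt}
(\forall x\in\H)\quad\sum_{n=1}^N\scal{p_n}x\le C\Lambda^{3/2}Q(x).
\end{equation}
\end{prop}

\begin{proof}
We fix $j$ and omit it from the notation. Let $k<n$ be the last iteration at which $j$ is not doubled. By Proposition~\ref{p:basic}\eqref{p:basic3}, it exists and $n-k\le C\Lambda$. Since $r_k<q_{k+1}$, both $\|\theta_k\|$ and $\|p_k\|$ are at most $\sqrt{\kappa q_N}$. By \eqref{e:yosida} and \eqref{e:graph}, for every $l$,
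\begin{equation}\label{e:velocity}
\|p_{l+1}\|\le\|p_l\|+\|y_{l+1}-y_l\|+\|z_{l+1}-x_l\|/\tau_{l+1}.
\end{equation}
For $l=k$, the last term is at most $2\|\theta_k\|$. For $k<l<n$, \eqref{e:velocity} holds without the last term. Indeed, if $l\ge1$, then $z_{l+1}=x_l$. If $l\le0$, then $-p_l$ and $-p_{l+1}$ are the Yosida approximations of $A_j$ at $0$ with indices $\tau_l$ and $2\tau_l$, so that $\|p_{l+1}\|\le\|p_l\|$.

Now $y_{l+1}-y_l$ is the $j$th block of $-L^*(2\delta_l-\delta_{l-1})$, and $\sum_{l<N}\|(L^*\delta_l)_j\|^2\le q_N$. Hence, for $k<l\le n$,
\[
\|p_l\|\le P:=3\sqrt{\kappa q_N}+3\sqrt{(n-k)q_N}\le C\sqrt{\Lambda q_N}.
\]
Since $\theta_{l+1}=p_{l+1}+z_{l+1}/\tau_{l+1}$, we have $\|\theta_{k+1}\|\le P+\|\theta_k\|\le2P$, and $\|\theta_{l+1}\|\le P+\|\theta_l\|/2$ for $k<l<n$. Thus $\|\theta_n\|\le2P$.

To prove \eqref{e:debt}, observe that $z_1=0$ and that, for $n\ge1$, $z_{n+1}/\tau_{n+1}$ equals $\theta_n/2$ if $j$ is doubled at $n$ and $\theta_n$ otherwise. Therefore
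\[
\sum_{n=1}^Np_n=\theta_N+\frac12\sum_{\substack{1\le n<N\\ j\text{ doubled at }n}}\theta_n,
\]
and the last sum has at most $C\Lambda$ terms.
\end{proof}

We next bound the dual metric. Let $\chi_{j,n}=0$ if $j$ is kept at iteration $n<N$, let $\chi_{j,n}=1$ otherwise, and let $\chi_{j,N}=1$. Define
\begin{equation}\label{e:ED}
e_{j,n}=\frac{\|x_{j,n}\|^2}{\tau_{j,n}},\qquad
E=\sum_{n=1}^N\Big(\|p_n\|_{\U_n}^2+\sum_j\chi_{j,n}e_{j,n}\Big),\qquad
\Delta=\sum_{n=1}^N\|\delta_n\|_{W_n}^2.
\end{equation}
Both $E$ and $\Delta$ will appear with a negative sign in the gap estimate.

\begin{prop}\label{p:budget}
On $\mathcal A$, for every $(\hat x,\hat u)\in\bm Z$,
\[
2|w_N|\le\frac E8+\frac\Delta4+C\sqrt\Lambda\,Q(\hat x)+\frac CM.
\]
\end{prop}

\begin{proof}
Define
\begin{gather*}
c_{j,n}=\tau_{j,n}\big(\min\{q_{j,n+1},\beta_{j,n}\}-q_{j,n}\big)_+,\qquad
\pi_{j,n}=\chi_{j,n}\tau_{j,n}\min\{q_{j,n+1},r_{j,n}\},\\
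\Omega_{j,n}=\tau_{j,n}\big(h_{j,n}+(h_{j,n}-q_{j,n})_+\big).
\end{gather*}
We claim that, for $-S\le n<N$,
\begin{equation}\label{e:amortize}
c_{j,n}\le\Omega_{j,n}-\Omega_{j,n+1}+3\pi_{j,n}.
\end{equation}
Omit $j$ and set $\Omega'=\tau_n(h_n+(h_n-q_{n+1})_+)\le\Omega_n$. If $\min\{q_{n+1},\beta_n\}\le h_n$, then $c_n=\Omega_n-\Omega'$. Otherwise $q_{n+1}>h_n$ and $\beta_n=r_n$, so that $j$ is not kept and $c_n\le\pi_n$. In both cases $c_n\le\Omega_n-\Omega'+\pi_n$, and it remains to check that $\Omega_{n+1}\le\Omega'+2\pi_n$. If $j$ is kept, then $\Omega_{n+1}=\Omega'$. If $j$ is halved, then $q_{n+1}>h_n$ and
\[
\Omega_{n+1}\le\frac{\tau_n}2\Big(\frac32h_n+\frac12h_n\Big)=\Omega'.
\]
If $j$ is doubled, then $\Omega_{n+1}=2\Omega'$, and $h_n\le3q_{n+1}/2$ gives $\Omega'\le2\tau_nq_{n+1}=2\pi_n$. This proves \eqref{e:amortize}.

We now add the increments of $|w|$ in step~\ref{s:1} to those bounded in Proposition~\ref{p:probe}\eqref{p:probe2}. Since $|w_{-S}|\le1/M$, $\sum_j\Omega_{j,-S}\le M^{-11}$, and there are at most $6M$ calls, \eqref{e:amortize} yields
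\begin{equation}\label{e:wsum}
|w_N|\le\frac CM+\frac\Delta{16}+9216\sum_{n=-S}^{N-1}\sum_j\pi_{j,n}.
\end{equation}
For $n\ge1$ we use $\kappa\pi_{j,n}\le\chi_{j,n}(e_{j,n}+\tau_{j,n}\|p_{j,n}\|^2)$. These terms therefore add up to at most $E/\kappa$.

Let $n\le0$ and write $\tau=\tau_{j,n}$. Then $x_{j,n}=J_{\tau A_j}0$ and $r_{j,n}=2\|x_{j,n}\|^2/(\kappa\tau^2)$. Since $\hat x_j=J_{\tau A_j}(\hat x_j-\tau(L^*\hat u)_j)$ and the resolvent is nonexpansive,
\[
\|x_{j,n}\|\le\max\big\{2\tau\|(L^*\hat u)_j\|,\ 4\|\hat x_j\|\big\}.
\]
We use $\pi_{j,n}\le\tau r_{j,n}$ when the first term is the larger, and $\pi_{j,n}\le\tau\sqrt{q_{j,N}r_{j,n}}$ otherwise. By Proposition~\ref{p:basic}\eqref{p:basic1} and $\hat u\in\B$,
\[
\sum_j\pi_{j,n}\le\frac8\kappa\|L^*\hat u\|_{\U_n}^2+\frac6{\sqrt\kappa}Q(\hat x)\le\frac{|w_N|}{2\kappa}+\frac6{\sqrt\kappa}Q(\hat x).
\]
There are $S+1\le11\Lambda$ such indices $n$. Since $9216\cdot11\Lambda/(2\kappa)\le1/2$ and $9216/\kappa\le1/32$, \eqref{e:wsum} becomes
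\[
|w_N|\le\frac CM+\frac\Delta{16}+\frac E{32}+\frac{|w_N|}2+C\sqrt\Lambda\,Q(\hat x),
\]
which is the result.
\end{proof}

In the setting of \eqref{e:opt}, we write $\Lag(x,u)=f(x)+\scal{Lx}u-g^*(u)$.

\begin{teo}\label{t:main}
In the context of Problem~\ref{prob}, let $(\bar x_N,\bar v_N)$ be generated by Algorithm~\ref{alg}, where $M=2^\Lambda$ satisfies \eqref{e:M}. With probability at least $1-1/M$, the following hold for every $(\hat x,\hat u)\in\bm Z$ and every $x\in\H$ with $\|x\|\le M$, where
\[
\varepsilon_N(x)=C\Lambda^2\,\frac{\Gamma(x)+\Gamma(\hat x)+1/M}N.
\]
\begin{enumerate}
\item\label{t:main1} For every $a\in Ax$ and $(u,b)\in\gra B^{-1}$,
\[
\scal{a+L^*u}{\bar x_N-x}+\scal{b-Lx}{\bar v_N-u}\le\varepsilon_N(x).
\]
\item\label{t:main2} In the setting of \eqref{e:opt}, if $x\in\dom f$ and $u\in\dom g^*$, then
$\Lag(\bar x_N,u)-\Lag(x,\bar v_N)\le\varepsilon_N(x)$.
\end{enumerate}
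The algorithm evaluates each resolvent at most $N+10\Lambda+1$ times and uses $O((N+\Lambda)\Lambda^3)$ products with $L$ and $L^*$.
\end{teo}

\begin{proof}
The count of operations follows from Section~\ref{sec:probe}. In view of \eqref{e:event}, we work on $\mathcal A$. For $u\in\B$, set
\[
G(x,u)=\sum_{n=1}^N\big(\scal{a_n+L^*v_n}{x_n-x}+\scal{b_n-Lx_n}{v_n-u}\big).
\]
By \eqref{e:graph}, the left-hand sides in \ref{t:main1} and \ref{t:main2} are at most $G(x,u)/N$. In the first case this follows from monotonicity, and in the second from the subgradient inequality and convexity. It therefore suffices to bound $G$.

We have $a_n+L^*v_n=-p_n+L^*(\delta_n-\delta_{n-1})$ and $\delta_0=0$. Summation by parts gives
\begin{equation}\label{e:G}
G(x,u)=\sum_{n=1}^N\scal{p_n}{x-x_n}+\sum_{n=1}^N\scal{\delta_n}{u-v_n}_{W_n}+R-\scal{L^*\delta_N}x,
\end{equation}
where
\[
R=\sum_{n=1}^{N-1}\scal{L^*\delta_n}{x_n-x_{n+1}}+\scal{L^*\delta_N}{x_N}.
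\]
We estimate these terms in turn. In each block,
\[
-2\scal{p_{j,n}}{x_{j,n}}=\frac{\|z_{j,n}\|^2}{\tau_{j,n}}-e_{j,n}-\tau_{j,n}\|p_{j,n}\|^2.
\]
Moreover $z_1=0$ and, for $1\le n<N$, $\|z_{j,n+1}\|^2/\tau_{j,n+1}=(1-\chi_{j,n}/2)e_{j,n}$ in each of the three cases of the update. Therefore
\begin{equation}\label{e:G1}
-\sum_{n=1}^N\scal{p_n}{x_n}\le-\frac E4.
\end{equation}
Since $(W_n)$ is nondecreasing and $\|v_{i,n}-u_i\|\le2$,
\begin{equation}\label{e:G2}
\sum_{n=1}^N\scal{\delta_n}{u-v_n}_{W_n}
=\frac12\sum_{n=1}^N\big(\|v_{n-1}-u\|_{W_n}^2-\|v_n-u\|_{W_n}^2\big)-\frac\Delta2\le2|w_N|-\frac\Delta2.
\end{equation}
For $1\le n<N$, the difference $x_{j,n+1}-x_{j,n}$ equals $\tau_{j,n+1}p_{j,n+1}$, minus $x_{j,n}/2$ if $j$ is halved. In all three cases,
\[
\frac{\|x_{j,n+1}-x_{j,n}\|^2}{\tau_{j,n}}\le2\tau_{j,n+1}\|p_{j,n+1}\|^2+\chi_{j,n}e_{j,n}.
\]
Hence $\sum_{n=1}^{N-1}\|x_{n+1}-x_n\|_{\U_n^{-1}}^2+\|x_N\|_{\U_N^{-1}}^2\le2E$. Proposition~\ref{p:basic}\eqref{p:basic1} gives $\sum_{n=1}^N\|L^*\delta_n\|_{\U_n}^2\le\Delta/16$, and so
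\begin{equation}\label{e:G3}
R\le\sqrt{E\Delta/8}\le\frac E8+\frac\Delta4.
\end{equation}
Finally, Proposition~\ref{p:Gamma}\eqref{p:Gamma1} gives $-\scal{L^*\delta_N}x\le2\Gamma(x)$.

Inserting these bounds and \eqref{e:debt} in \eqref{e:G}, and then using Proposition~\ref{p:budget}, we obtain
\begin{align*}
G(x,u)&\le C\Lambda^{3/2}Q(x)+2\Gamma(x)+2|w_N|-\frac E8-\frac\Delta4\\
&\le C\Lambda^{3/2}Q(x)+2\Gamma(x)+C\sqrt\Lambda\,Q(\hat x)+\frac CM.
\end{align*}
By Proposition~\ref{p:basic}\eqref{p:basic4}, this is at most $N\varepsilon_N(x)$.
\end{proof}

\begin{rem}\label{r:main}
\leavevmode
\begin{enumerate}
\item Several ingredients have known antecedents. The accumulation of squared norms in $q_n$ comes from AdaGrad \cite{adagrad}, and the multiplicative update of $w_n$ by the movement of the iterates comes from \cite{ene}. Shrinking the center when a step-size decreases is the stabilization device of \cite{fang}. Charging a linear quantity to the logarithm of a growing weight is standard in online covering \cite{buchbinder}, and Gaussian sketches of implicitly given matrices are used in semidefinite programming \cite{arora}. The arguments specific to this paper are the log-convexity proof of Proposition~\ref{p:probe}\eqref{p:probe3}, and Propositions~\ref{p:theta} and~\ref{p:budget}. They allow step-sizes to grow as well as to shrink.
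\item Theorem~\ref{t:main} competes with the bound \eqref{e:classical}. We do not claim that it competes with the actual error of \eqref{e:sdr} on each instance, which may be much smaller. We make no claim on the non-averaged iterates or on the optimality of the powers of $\Lambda$.
\item The radius of $\dom A$ enters only through $\Lambda$. For scalar blocks, one can thus add a very large box containing a solution, which amounts to clipping the resolvents. The radii of the sets $\ran B_i$, in contrast, are part of the benchmark $\Gamma$: the method does not adapt to the size of the dual solution.
\end{enumerate}
\end{rem}

\section{Convex optimization and Split ADMM}\label{sec:opt}

Throughout this section we consider \eqref{e:opt}. Since $g$ is continuous, every solution $\hat x$ is the first component of a point of $\bm Z$. Recall that a norm $\|\cdot\|_X$ on $\R^d$ is \emph{absolute} if $\|y\|_X\le\|x\|_X$ whenever $|y_j|\le|x_j|$ for every $j$.

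\begin{cor}\label{c:obj}
There is a universal constant $C_0$ such that, under \eqref{e:M} and with probability at least $1-1/M$, the following hold for every solution $\hat x$ to \eqref{e:opt}.
\begin{enumerate}
\item\label{c:obj1} $F(\bar x_N)-\min F\le C_0\Lambda^2\big(\Gamma(\hat x)+1/M\big)/N$.
\item\label{c:obj2} If all blocks are scalar then, for every absolute norm $\|\cdot\|_X$,
\[
F(\bar x_N)-\min F\le C_0\Lambda^2\,\frac{K_G\|L\|_{X\to1}\|\hat x\|_X+1/M}N.
\]
\end{enumerate}
\end{cor}

\begin{proof}
\ref{c:obj1}: Take $x=\hat x$ in Theorem~\ref{t:main}\eqref{t:main2}, maximize over $u$, and use $\Lag(\hat x,\bar v_N)\le F(\hat x)$.
\ref{c:obj2}: Combine \ref{c:obj1} with Proposition~\ref{p:Gamma}\eqref{p:Gamma2} and $\|L\diag(\hat x)\|_{\infty\to1}\le\|L\|_{X\to1}\|\hat x\|_X$.
\end{proof}

\begin{rem}\label{r:examples}
Suppose that all blocks are scalar.
\begin{enumerate}
\item The Euclidean norm in Corollary~\ref{c:obj}\eqref{c:obj2} gives a constant at most $\sqrt m\,\|L\|\,\|\hat x\|$, which is that of \eqref{e:sdr} with the best two scalar step-sizes. The $\ell_1$ norm gives $\|L\|_{1\to1}\|\hat x\|_1$, the quantity that governs the box-simplex solvers of \cite{JT,sherman}. Those solvers are deterministic and have fewer logarithmic factors, but they are built for that geometry. Algorithm~\ref{alg} is not told which norm to use.
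\item No choice of diagonal metrics that depends only on $L$ brings \eqref{e:classical} close to $\Gamma(\hat x)/N$ for all $\hat x$. Let $L$ be the identity of $\R^d$, so that admissibility means $\sigma_i^{-1}\ge\tau_i$. Let $\tau_j$ be the least primal step-size, and let $\hat x$ be the $j$th basis vector. The right-hand side of \eqref{e:classical} is at least $(\tau_j^{-1}+d\tau_j)/(2N)\ge\sqrt d/N$, and this remains true for every rescaling $(t\U,\Sigma/t)$. However, $\Gamma(\hat x)=1$.
\item Cancellations in $L$ matter as well. If $L$ is a $d\times d$ Hadamard matrix and $\hat x=(1,\dots,1)$, the rule of \cite{pockcham} gives $\tau_j=\sigma_i=1/d$ and the bound $d^2/N$, whereas $\Gamma(\hat x)\le d^{3/2}$.
\end{enumerate}
\end{rem}

We now show that $\Gamma$ describes the worst case of \eqref{e:sdr}. For $\varrho\in\H$, let $\mathcal C_\varrho=\{x\mid\|x_j\|\le\|\varrho_j\|\text{ for every }j\}$. Denote by $\mathrm{Gap}_N(\varrho,\U,\Sigma)$ the supremum of
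\[
\sup_{x\in\dom f,\ u\in\dom g^*}\big(\Lag(\bar x_N,u)-\Lag(x,\bar v_N)\big)
\]
over all $f$ and $g$ as in \eqref{e:opt} with $\dom f\subset\mathcal C_\varrho$, where $(\bar x_N,\bar v_N)$ now denotes the average of the first $N$ iterates of \eqref{e:sdr}. The upper bound below is standard \cite{cp16}.

\begin{prop}\label{p:constant}
Let $\varrho\in\H$ and $N\ge1$. Then the following hold.
\begin{enumerate}
\item\label{p:constant1} The infimum of $\mathrm{Gap}_N(\varrho,\U,\Sigma)$ over all diagonal admissible pairs lies between $\Gamma(\varrho)/(4N)$ and $\Gamma(\varrho)/N$.
\item\label{p:constant2} If all blocks are scalar, then $\mathrm{Gap}_N(\varrho,\U,\Sigma)\ge\Gamma(\varrho)/(4K_GN)$ for every admissible pair, diagonal or not.
\end{enumerate}
\end{prop}

\begin{proof}
Let $(\U,\Sigma)$ be admissible. Identity \eqref{e:G} holds for \eqref{e:sdr} with $z_n=x_{n-1}$ and $W_n=\Sigma^{-1}$. Its first two sums telescope, and its other terms are absorbed by means of $2\scal{L^*\delta}y\le\|\delta\|_{\Sigma^{-1}}^2+\|y\|_{\U^{-1}}^2$. This gives $2G(x,u)\le\|x\|_{\U^{-1}}^2+\|u\|_{\Sigma^{-1}}^2$, which implies \eqref{e:classical} and the upper bound in \ref{p:constant1}.

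For the lower bounds, let $x^\circ$ maximize $\|\cdot\|_{\U^{-1}}^2$ on $\mathcal C_\varrho$, let $u^\circ$ maximize $\|\cdot\|_{\Sigma^{-1}}^2$ on $\B$, and call the maxima $\gamma_1$ and $\gamma_2$. Let $\iota$ denote the indicator function. If $f=\iota_{\mathcal C_\varrho}-\scal{\U^{-1}x^\circ}\cdot/(2N)$ and $g=0$, then $v_n=0$ and $x_n=nx^\circ/(2N)$ for $n\le N$. The gap is then at least $f(\bar x_N)-f(x^\circ)\ge\gamma_1/(4N)$. Similarly, if $f=\iota_{\{0\}}$ and $g^*=\iota_\B-\scal{\Sigma^{-1}u^\circ}\cdot/(2N)$, then $x_n=0$, $v_n=nu^\circ/(2N)$, and the gap is at least $\gamma_2/(4N)$. Both instances are separable.

If the pair is diagonal, then $\max\{\gamma_1,\gamma_2\}\ge\Gamma(\varrho)$ by \eqref{e:Gamma}. For any admissible pair, $\scal{Lx}u\le\sqrt{\gamma_1\gamma_2}$ on $\mathcal C_\varrho\times\B$. For scalar blocks, Proposition~\ref{p:Gamma}\eqref{p:Gamma2} then gives
\[
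\max\{\gamma_1,\gamma_2\}\ge\|L\diag(\varrho)\|_{\infty\to1}\ge\Gamma(\varrho)/K_G.\qedhere
\]
\end{proof}

\begin{rem}
The Split-ADMM of \cite{BAR} writes $L=KT$ and activates $T$ implicitly. If $T$ is injective and the method is started at zero, it is the instance of \eqref{e:sdr} in which $\U^{-1}=T^*VT$ for a positive definite $V\succeq K^*\Sigma K$. This pair is admissible, and ADMM is the case $K=\id$, $V=\Sigma$. Thus, for scalar blocks and in the worst case over a box, no such factorization improves on the best diagonal metrics by a factor larger than $4K_G$, however ill-conditioned $L$ may be.
\end{rem}

As for other primal-dual methods \cite{restart}, restarts give a linear rate under a sharpness condition. Here the condition is invariant under a rescaling of the primal blocks.

\begin{cor}\label{c:restart}
Let $\mu\in\left]0,1\right]$ and suppose that, for every $x\in\dom f$, there is a solution $\hat x$ with $\mu\,\Gamma(\hat x-x)\le F(x)-\min F$. Set $N=\lceil2C_0\Lambda^2/\mu\rceil$, assume \eqref{e:M}, and assume that $\dom f$ has diameter at most $M$. Let $x^{(0)}\in\dom f$, and let $x^{(k+1)}$ be the primal output of Algorithm~\ref{alg} with the origin moved to $x^{(k)}$. Then, with probability at least $1-k/M$,
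\[
F(x^{(k)})-\min F\le2^{-k}\big(F(x^{(0)})-\min F\big)+1/M.
\]
\end{cor}

\begin{proof}
A translation preserves the form of \eqref{e:opt}. By Corollary~\ref{c:obj}\eqref{c:obj1}, with conditional probability at least $1-1/M$, a run turns an error $\varepsilon$ into an error at most $\varepsilon/2+1/(2M)$.
\end{proof}

\begin{ejem}
Consider a consistent linear system $Lx=b$ with $L$ injective. Take scalar primal blocks, a single dual block, and $g=\|\cdot-b\|$, and let $f$ be the indicator function of a box containing $0$ and the solution. For every positive diagonal matrix $D$, the rescalings of $\U=D^2$ and $\sigma=\|LD\|^{-2}$ give
\[
\Gamma(y)\le\|LD\|\,\|D^{-1}y\|\le\cond(LD)\,\|Ly\|.
\]
Hence Corollary~\ref{c:restart} applies with $1/\mu$ equal to any known upper bound $c^*$ for $\inf_D\cond(LD)$, and each halving of the residual, down to the level $O(1/M)$, costs $O(c^*\Lambda^5)$ products. Up to logarithms, this is the classical bound for conjugate gradients with the optimal column scaling given in advance. That scaling can be approximated at a cost polynomial in $c^*$ \cite{jlmsst}; here it is never computed.
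\end{ejem}

\section{Deterministic methods}\label{sec:lower}

A \emph{deterministic method with $N$ products} knows $f$ and $g$ and has unlimited computing power. In each round $k=1,\dots,N$ it chooses $(y_k,u_k)\in\H\times\G$ as a function of the previous answers and receives $(Ly_k,L^*u_k)$. It then returns a point $\bar x\in\H$.

\begin{teo}\label{t:lower}
Let $N\ge1$, $d=(N+1)(N+2)$, and $m=(N+2)d$. Consider \eqref{e:opt} with scalar blocks and
\[
F(x)=\iota_{[0,1]^d}(x)-\frac1d\sum_{j=1}^dx_j+\|Lx\|_1.
\]
For every deterministic method with $N$ products, there are a matrix $L\in\R^{m\times d}$ with $\|L\|\le(N+1)^4$ and a solution $\hat x$ such that
\[
\Gamma(\hat x)=0\qquad\text{and}\qquad F(\bar x)-\min F\ge1/2.
\]
\end{teo}

\begin{proof}
Set $\ell=N+1$, $y_\ell=\bar x$, and $V_k=\operatorname{span}\{y_1,\dots,y_k\}$, with $V_0=\{0\}$. For $I\subset\{1,\dots,d\}$, let $\R^I$ be the corresponding coordinate subspace and let $x_I$ be the projection of $x$ onto it. We build $L$ while the method runs, starting from $I_0=\varnothing$.

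Once $y_k$ is known, choose $I_k\supset I_{k-1}$ by adding at most $k$ indices, in such a way that
\begin{equation}\label{e:norming}
(\forall y\in V_k)\quad\|y\|_\infty\le k\|y_{I_k}\|_\infty.
\end{equation}
To do so, write a basis of $V_k$ as the columns of a matrix, and add the indices of $\dim V_k$ rows whose determinant has the largest absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$, which gives \eqref{e:norming}. Let $\Pi_k$ be the orthogonal projection onto $\R^{I_k}\cap V_{k-1}^\perp$. Let $U_k\colon\R^d\to\R^m$ be an isometry whose range is orthogonal to $u_1,\dots,u_{k-1}$ and to the ranges of $U_1,\dots,U_{k-1}$. It exists because $m\ge\ell d+N$. Finally, set
\[
L=\ell^3\sum_{k=1}^\ell U_k\Pi_k.
\]
For $l>k$ we have $\Pi_ly_k=0$ and $U_l^*u_k=0$. The answer in round $k$ therefore depends only on the terms already chosen, and the construction is consistent. Clearly $\|L\|\le\ell^4$, and the columns of $L$ outside $I:=I_\ell$ are zero.

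We claim that
\begin{equation}\label{e:coercive}
(\forall x\in\R^d)\quad\|Lx\|_1\ge\ell\,\|x_I\|_\infty.
\end{equation}
Set $\varepsilon=\max_k\|\Pi_kx\|$, so that $\ell^3\varepsilon\le\|Lx\|\le\|Lx\|_1$. The orthogonal complement of $\ran\Pi_k$ in $\R^{I_k}$ is $\{y_{I_k}\mid y\in V_{k-1}\}$. Hence, for $1\le k\le\ell$, there is $s_{k-1}\in V_{k-1}$ with $\|(x-s_{k-1})_{I_k}\|_\infty\le\varepsilon$. For $1\le k<\ell$, the vector $s_k-s_{k-1}$ lies in $V_k$ and is bounded by $2\varepsilon$ on $I_k$, so \eqref{e:norming} gives $\|s_k-s_{k-1}\|_\infty\le2k\varepsilon$. Since $s_0=0$, we obtain $\|x_I\|_\infty\le\varepsilon+\ell(\ell-1)\varepsilon\le\ell^2\varepsilon$, which proves \eqref{e:coercive}.

Let $\hat x$ be equal to $0$ on $I$ and to $1$ elsewhere. Then $L\diag(\hat x)=0$, and so $\Gamma(\hat x)=0$ by Proposition~\ref{p:Gamma}\eqref{p:Gamma2}. By \eqref{e:coercive}, every $x\in[0,1]^d$ satisfies
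\[
F(x)\ge-\frac1d\sum_{j\notin I}x_j\ge F(\hat x).
\]
Thus $\hat x$ is a solution, and $F(\hat x)\le-1/2$ because $I$ has at most $\ell(\ell+1)/2=d/2$ elements. On the other hand, $\bar x\in V_\ell$, so \eqref{e:norming} and \eqref{e:coercive} give $\|L\bar x\|_1\ge\|\bar x\|_\infty$. Hence $F(\bar x)\ge0$.
\end{proof}

\begin{rem}
The instances of Theorem~\ref{t:lower} satisfy \eqref{e:M} with $M\le2(N+2)^4$. Therefore no deterministic method with $N$ products guarantees an error of at most $C(\log M)^C(\Gamma(\hat x)+1)/N$. On the same instances, for large $N$, Corollary~\ref{c:obj} shows that Algorithm~\ref{alg} reaches an error below $1/4$ with high probability after $O(\log^4N)$ products. The lower bound concerns access to $L$ through products, and it does not apply to methods that read the entries of $L$.
\end{rem}

\end{document}
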